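# The Time–Cost Frontier of Elastic Hyperparameter Tuning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A hyperparameter search in the cloud has a deadline and a budget, and adding workers to a trial gives diminishing returns. Dunlap et al. proved an error bound for this setting, but the bound does not decrease with the budget, and it has no matching lower bound.

Under the same assumptions, we identify the cost of reaching a target loss by a given time, for every loss distribution, convergence rate and scaling function. We introduce HARE (Harmonic Allocation by Rank with Elasticity), which knows none of these quantities. Given a constant multiple of the deadline, it pays the optimal cost times O(log²B (log log B)²), where B is the budget. Every policy must lose a factor Ω(log²B). A polylogarithmic overhead still suffices when the deadline is extended by only a fixed factor 1+θ. For monotone learning curves, the optimal overhead is exactly of order (log²B)/θ. With no extension, a polynomial overhead is unavoidable.

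## 1 INTRODUCTION

Early stopping makes hyperparameter tuning affordable: many configurations are tried briefly, and a few are trained for long. Under a deadline, the surviving trials may also need several workers each. Parallel training wastes resources, so the tuner must decide both which trials to accelerate and when.

Dunlap et al. [4] formalized this problem with a deadline T and a resource-time budget B, and proposed SEER. Let F be the distribution function of the terminal loss of a random configuration, and let ℓ⋆ be the optimal loss. Their Theorem 2 states that, under a condition on convergence and scaling, the error is at most

$$4\big(F^{-1}(u_\star)-\ell^\star\big),\qquad u_\star=\log(2q_\star/\delta)/R_\star, \tag{1}$$

with probability 1−δ. Here q⋆ counts brackets, and R⋆ ≤ T when time is measured in units of the minimum training time. A larger budget makes their condition easier to meet, but it does not reduce (1). The theorem therefore leaves open what accuracy a pair (T,B) can buy.

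We make three contributions. First, we show that a one-dimensional scheduling problem, with value V(T₀), governs the budget needed to reach a target loss by time T₀. A policy that knows the problem parameters needs O(V(T₀)) at constant confidence. Up to constant factors in the error and the convergence envelope, no policy can do better. Second, we give a policy that approaches this frontier using only comparisons of observed losses. Third, we prove lower bounds on the cost of not knowing the parameters. Table 1 summarizes the last two contributions.

| Learning curves | Deadline | Sufficient B/V(T₀) | Necessary B/V(T₀) |
|---|---|---|---|
| arbitrary | 20T₀ | O(L² log²L) | Ω(L²) |
| arbitrary | (1+θ)T₀ | polynomial in L for fixed θ | Ω(L²/θ) |
| monotone | (1+θ)T₀ | O(L²/θ) | Ω(L²/θ) |

*Table 1: The price of adaptation at constant confidence, with L of order log B and $2^{-\lfloor L/12\rfloor}\le\theta\le1$. The lower bounds are worst-case, and hold even when the scaling function is known.*

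## 2 RELATED WORK

**Successive halving** [8] was analyzed for non-stochastic losses by Jamieson and Talwalkar [7], whose comparison of trials through a convergence envelope we use. **Hyperband** [9] hedges over the number of configurations, as we do. These analyses count total work and have no deadline. **ASHA** [10], **HyperSched** [11] and **Rubberband** [14] address parallel execution from a systems perspective. The closest work is **SEER** [4], and we know of no later improvement to its theorem.

Thananjeyan et al. study finitely many stochastic arms, either with a known scaling function [15] or with limited rounds and elastic resources [16]. Our arms are learning curves drawn from an unknown distribution, and no confidence intervals are available.

Several of our tools have precedents. Allocation in inverse proportion to rank is used by Abbasi-Yadkori et al. [1], and by **StroquOOL** [2] and **Kometo** [6]. Bounding parallel time by a critical path plus work per processor goes back to Brent [3]. Unknown speedup curves are studied in non-clairvoyant scheduling [5], and Mäcker et al. [13] trade deadline slack against rental cost for online jobs. Our sum over dyadic training lengths in the lower bound follows the idea of Luby, Sinclair and Zuckerman [12].

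## 3 METHOD

### 3.1 Overview

HARE maintains pools of 1, 2, 4, …, $2^L$ trials and divides the deadline into S rounds of length τ = T/S. In each round, every trial has a *level* j and receives the *share* $p=M2^{-j}$, where M is a power of two. A share p ≥ 1 means p workers for the whole round. A share p < 1 means one worker for time pτ. In either case workers are integral and the cost is pτ.

An undertrained trial may look misleadingly good, and the policy cannot measure training progress because it does not know the scaling function. HARE therefore ranks trials within *leagues*. A league consists of the trials in one pool whose past shares meet a given requirement. A trial can belong to many leagues and never leaves one.

> **Algorithm 1: HARE**
>
> **Require:** deadline T, budget B, an integer L ≥ 2 (default max{2, ⌈log₂B⌉}), and a league rule with its numbers S and Q.
>
> 1. Let M be the largest number $2^a$, a ∈ ℤ, with MQT ≤ B.
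> 2. For k = 0,…,L, sample $2^k$ configurations to form pool k. Give them level k.
> 3. In each of S rounds:
>    - Train all trials concurrently at their levels, then evaluate them.
>    - In every league, rank the members by current loss, with rank 1 the best and ties broken arbitrarily. Make offers according to the rule.
>    - Set the next level of each trial in pool k to the minimum of k and its offers.
> 4. **Return** the trial with the smallest final loss.

### 3.2 League Rules

For a member of rank r, call i = ⌈log₂r⌉ its *rank index*.

**Default rule.** Let S be the least power of two with S ≥ 20(2L+1), and let ω = ⌈log₂(L+1)⌉. For 0 ≤ j ≤ L and d ∈ {1,2,4,…,S}, league (j,d) contains the trials that have spent at least d rounds at levels at most j. A member with rank index i ≤ j is offered level

$$\min\{\max(i,\,j-\omega),\ i+\omega\}. \tag{2}$$

Thus a long promotion stops ω levels short and is completed in a second step. This reduces the cost of a league from order L to order log L. Set

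$$Q=(L+1)\big[1+(L+1)(1+\log_2S)(\omega+2)\big]=O(L^2\log^2L).$$

**Memory-κ rule.** A league is indexed by κ pairs $(j_c,d_c)$, with $0\le j_c\le L$ and $1\le d_c\le S$. A trial belongs to it if its history contains κ disjoint sets of rounds, where set c consists of $d_c$ rounds at levels at most $j_c$. For κ = 0, the only league is the whole pool. Each member is offered its rank index as its level. Set

$$Q=(L+1)\big[1+(L+1)((L+1)S)^\kappa\big].$$

The choices of κ and S depend only on L and the allowed slack θ, and are given in Appendix A.1.

### 3.3 Example

Take κ = 0, M = 4 and the pool of eight trials. In the first round, each trial gets one worker for half the round. In later rounds, the leader gets four workers, the runner-up gets two, and the next two trials get one each. The other four keep their original shares, so a slow starter can still take the lead.

## 4 THEORETICAL ANALYSIS

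All proofs are in Appendix A. We first record that the policy is feasible.

**Fact 1.** *Under either rule, HARE stops at time T and costs at most B.*

We use the model of [4]. Configurations are drawn independently from a distribution P. After *work* w ≥ 0, configuration x has loss ℓ(x,w) ∈ [0,1], with limit $\ell^\infty(x)$. Let $\ell^\star=\inf_x\ell^\infty(x)$ and $F(z)=P(\ell^\infty(X)\le z)$. An *envelope* is a nonincreasing function γ such that

$$|\ell(x,w)-\ell^\infty(x)|\le\gamma(w)\quad\text{for all }x,w.$$

Put γ⁻¹(ε) = inf{w : γ(w) ≤ ε}. A problem is *monotone* if every curve ℓ(x,·) is nonincreasing.

A trial with p workers gains work at rate λ(p) and incurs cost at rate p. Here λ(1) = 1, λ is nondecreasing, and λ(p)/p is nonincreasing. We set λ(0) = 0 and interpolate linearly, which preserves these properties. A share p then yields work τλ(p), and

$$\lambda(p)/\lambda(q)\le\max\{1,p/q\}\qquad(p\ge0,\ q>0). \tag{3}$$

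As in the analysis of [4], evaluation and resizing are free. We write $\widehat\ell$ for the trained loss of the returned model.

Our lower bounds apply to every randomized policy that samples configurations from P and learns about them only through their losses. A policy may change its allocations at finitely many adaptively chosen times, inspect the whole past curve of a trial, and return any checkpoint. It must respect its deadline and budget whatever it observes.

**The frontier.** Fix y with F(y) > 0, and ε > 0 with W = γ⁻¹(ε) ∈ (0,∞). The target loss is y+ε. A *schedule* is a piecewise constant function p : [0,T₀] → {0,1,2,…} whose work $w(t)=\int_0^t\lambda(p(s))\,ds$ satisfies w(T₀) = W. For b ∈ {1,2}, define

$$n_b(w)=\frac{F(y+b\gamma(w))}{F(y)},\qquad V_b(T_0)=\inf_{p}\int_0^{T_0}n_b(w(t))\,p(t)\,dt, \tag{4}$$

with inf ∅ = ∞. The ratio $n_b(w)$ counts the trials that remain plausible at work w for each good trial, and $V_b$ is the least cost of carrying them along. We use b = 2 in general and b = 1 for monotone problems.

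Our main result follows. The constant C is universal, and $C_\theta$ depends only on θ.

**Theorem 2.** *Let δ ∈ (0,1) and θ ∈ (0,1], and suppose that $2^LF(y)\ge\log(2/\delta)$. In each of the following cases, HARE returns $\widehat\ell\le y+\varepsilon$ with probability at least 1−δ.*

*(a) It uses the default rule, T ≥ 20T₀, and*
$$B\ge C\,L^2\log^2L\cdot V_2(T_0)\log(2/\delta).$$

*(b) It uses a suitable memory κ = O(θ⁻¹log(2/θ)), T ≥ (1+θ)T₀, and*
$$B\ge C_\theta\,L^{2\kappa+2}\,V_2(T_0)\log(2/\delta).$$

*(c) The problem is monotone, HARE uses memory 0, T ≥ (1+θ)T₀, and*
$$B\ge C\,\theta^{-1}L^2\,V_1(T_0)\log(2/\delta).$$

The policy is not given F, γ, λ, y, ε or δ, so the theorem holds for the best admissible target. With the default L, the condition on F(y) holds whenever F(y) ≥ log(2/δ)/B.

The next theorem shows that (4) is the right benchmark.

**Theorem 3.** *(a) Suppose that γ(W) ≤ ε, as holds when γ is right-continuous. A policy that knows F, γ and λ can reach y+ε with probability at least 1−δ, using deadline T₀ and budget 11V₂(T₀)log(2/δ). For monotone problems, V₁ may replace V₂.*

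*(b) Let y = ℓ⋆+2ε < 1. There is a problem with the same F and λ, and with envelope 2γ, on which every policy that reaches y by time T₀ with probability at least 1−δ has*

$$B\ge V_2(T_0)\max\Big\{1-\delta,\ \Big(1-\frac{F(y)}{F(y+2\varepsilon)}\Big)\log\frac1\delta\Big\}.$$

*Here V₂ is computed from the original γ.*

Suppose some informed policy guarantees error 2ε with probability 1/2, using (T₀,B₀), on all problems with parameters (F,2γ,λ). Then V₂(T₀) ≤ 2B₀. By Theorem 2, HARE attains error 3ε on all problems with parameters (F,γ,λ), with the stated overheads. No regularity of F or γ is needed.

The overheads in parts (a) and (c) of Theorem 2 are also essentially necessary.

**Theorem 4.** *Let b ∈ {1,2}, L ≥ 72, m = ⌊L/12⌋ and $2^{-m}\le\theta\le19$. Put $V_0=5\cdot2^{10m}$, y = 0 and ε = 1/8. There is a finite family of problems, monotone if b = 1, with a common concave scaling function, such that:*

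- *every member has $F(0)\ge2^{-11m}$, γ(W) = 0 and $V_b(1)\le V_0$;*
- *every policy that reaches loss 1/8 by time 1+θ, with probability at least 1/2 on each member, has*
$$B\ge\frac{m^2}{1280\,\theta}\,V_0.$$

Hence Theorem 2(c) is tight up to a constant. Taking θ = 19 shows that Theorem 2(a) is tight up to log²L. Taking $\theta=2^{-m}$ shows that a policy that must meet the exact deadline 1 needs budget $\Omega(V_0^{1.1})$, although O(V₀) suffices for an informed policy.

**Corollary 5.** *Let $F(z)=z^\beta$ on [0,1], $\gamma(w)=\min\{1,w^{-1/\alpha}\}$, and $\lambda(p)=p^\zeta$ at integers, where α, β > 0 and 0 < ζ ≤ 1. Let B ≥ T ≥ 1 and δ = 1/2. Up to factors polylogarithmic in B, the minimax error is*

$$\max\big\{B^{-1/\beta},\ (B^{\zeta}T^{1-\zeta})^{-1/\alpha}\big\},$$

*and HARE attains it with its default arguments.*

In this setting (1) is never smaller than order $T^{-1/\beta}$. For α = 1, β = 2, ζ = 1/2 and B = T², the error bound improves from $T^{-1/2}$ to the optimal $\tilde O(T^{-1})$.

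**Comparison with earlier guarantees.** Constant schedules already recover bounds of the earlier type. Let F⁻¹ be the quantile function, and put

$$H(v)=\int_0^1\gamma^{-1}\Big(\frac{F^{-1}(\max\{t,v\})-\ell^\star}{4}\Big)dt .$$

Take y = F⁻¹(v) > ℓ⋆ and ε = (y−ℓ⋆)/2. For w < W we have y+2γ(w) < ℓ⋆+4γ(w), so Fubini's theorem gives

$$vW\le\int_0^WF(y+2\gamma(w))\,dw\le H(v).$$

Using p workers throughout shows that V₂(T₀) ≤ pT₀ for T₀ = H(v)/(vλ(p)). For p = 1, this is the complexity in Hyperband's analysis [9].

The first summand in the hypothesis of [4, Theorem 2] implies H(2u⋆) ≤ λ(p) for $p=\nu^{q_\star}$, where ν is SEER's parallelism ratio and we assume 2u⋆ ≤ 1. Moreover, pR⋆ ≤ νB. Under that hypothesis, Theorem 2(a) therefore gives error (3/2)(F⁻¹(2u⋆)−ℓ⋆), with a constant multiple of SEER's deadline and a polylogarithmic multiple of its budget. The polynomial gains come from competing with every quantile and every schedule.

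## 5 CONCLUSION

**Limitations:** For arbitrary curves, a factor log²L separates our bounds at constant slack. At slack 1+θ, our exponent of L depends on θ, and we do not know whether it must. The comparison with informed policies loses a factor 2 in the envelope and 3/2 in the error. We report no experiments, and resizing costs would matter for the very short training intervals in large pools.

**Summary:** The scheduling problem (4) describes the trade-off between time, cost and accuracy in elastic tuning. Allocation by rank approaches this frontier without knowledge of the problem. For monotone curves, finishing within a factor 1+θ of an informed policy multiplies the budget by Θ(L²/θ).

## A PROOFS OF THEORETICAL RESULTS

Throughout, u = F(y).

**Proof of Fact 1.** The base shares of a pool sum to M. At most $2^i$ ranks have index i, so the shares offered by a memory league sum to at most (L+1)M.

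The share offered in (2) is at most $M2^{-\max(i,j-\omega)}+M2^{-i-\omega}$. The first term sums to at most M over the ranks with i ≤ j−ω, and to at most M for each of the at most ω remaining indices. The second term sums to at most $(L+1)2^{-\omega}M\le M$. A default league thus offers at most (ω+2)M.

Summing over leagues and pools, the shares in a round total at most QM. The cost is at most QMT ≤ B. □

### A.1 Upper bounds

We need three lemmas. The first finds a pool that compares well with every schedule. Its martingale step is the standard ratio bound for empirical distributions [17].

**Lemma 6.** *Let ξ > 0. Suppose that $2^Lu\ge\log(2/\delta)$ and $B\ge44\,\xi^{-1}Q\,V_b(T_0)\log(2/\delta)$. With probability at least 1−δ, some pool k contains a trial x⋆ with $\ell^\infty(x^\star)\le y$ and has the following property. Define*

$$i(w)=\big\lceil\log_2\#\{x\text{ in pool }k:\ell^\infty(x)\le y+b\gamma(w)\}\big\rceil,\qquad s(w)=\lambda(M2^{-i(w)}).$$

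*Then there is W′ > W such that*

$$J:=\int_0^{W'}\frac{dw}{s(w)}\le T_0+\xi T .$$

*Proof.* Let k ≥ 0 be least such that $N=2^k$ satisfies Nu ≥ log(2/δ). Then k ≤ L and Nu ≤ 2log(2/δ). The pool has no suitable x⋆ with probability at most $e^{-Nu}\le\delta/2$.

Represent its terminal losses as $F^{-1}(U_1),\dots,F^{-1}(U_N)$, with independent uniform variables, and let $R(g)=\#\{a:U_a\le g\}$. As g decreases from 1 to u, R(g)/g is a martingale. Doob's inequality for exp(uR(g)/g) gives

$$\Pr\Big(\sup_{g\ge u}R(g)/g>eN\Big)\le e^{-eNu}\,\mathbb E e^{R(u)}\le e^{-Nu}\le\delta/2 .$$

Outside these two events, for all w,

$$2^{i(w)}\le2eNF(y+b\gamma(w))\le11\log(2/\delta)\,n_b(w).$$

For any schedule, a change of variables and (3) give

$$\int_0^W\frac{dw}{s(w)}=\int_0^{T_0}\frac{\lambda(p(t))}{s(w(t))}\,dt\le T_0+\frac{11\log(2/\delta)}M\int_0^{T_0}n_b(w(t))p(t)\,dt .$$

Take the infimum and use M > B/(2QT). The left side is then at most T₀+ξT/2. Continuity in the upper limit supplies W′. □

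From now on we work on this event. The function i is nonincreasing with values in {0,…,k}, and s is nondecreasing. Since γ(W′) ≤ ε, it suffices to show that x⋆ reaches work W′ by time T. We say that x⋆ *holds* level j once its level is at most j in all remaining rounds.

**Lemma 7.** *Let b = 2. If x⋆ belongs to a league whose members all have work at least w, then its rank index there is at most i(w). For a monotone problem and b = 1, it suffices that x⋆ itself has work at least w.*

*Proof.* A member ranked no worse than x⋆ has current loss at most y+γ(w). Its terminal loss is therefore at most y+2γ(w) in the first case, and at most y+γ(w) in the second. □

**Lemma 8.** *Use the default rule and b = 2. Suppose that x⋆ holds level j > i(w). Let d be the least number in {1,2,4,…} with $d\tau\lambda(M2^{-j})\ge w$. If 2d more rounds are available, then after them x⋆ holds level i(w).*

*Proof.* Write i = i(w). After d rounds, x⋆ belongs to league (j,d), all of whose members have work at least w. The offer (2) is nondecreasing in the rank index. By Lemma 7, x⋆ now holds level

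$$j'=\min\{\max(i,j-\omega),\,i+\omega\},\qquad i\le j'\le j.$$

After d further rounds it belongs to league (j′,d), whose members also have work at least w. Its offer there is always at most max(i, j′−ω) = i. □

**Proof of Theorem 2.** In each case, the budget assumption lets us apply Lemma 6 with the stated ξ.

*(a)* Take ξ = 1/120. Put $w_a=2^{-a}W'$, and choose a₀ ≥ 1 with $w_{a_0}\le\tau\lambda(M2^{-k})$. Initially x⋆ holds level k. Apply Lemma 8 to $w_{a_0},w_{a_0-1},\dots,w_1$ in turn, skipping a step if it would not lower the level. At most L steps are performed.

The step for $w_{a_0}$ takes time 2τ. The step for $w_{a-1}$ starts from level $i(w_a)$, so it takes time

$$2d\tau\le2\max\{\tau,\ 2w_{a-1}/s(w_a)\}\le2\tau+8w_a/s(w_a).$$

Once x⋆ holds level i(w₁), it reaches W′ within time τ+2w₁/s(w₁). Since s is nondecreasing,

$$\frac{w_a}{s(w_a)}\le2\int_{w_{a+1}}^{w_a}\frac{dw}{s(w)}.$$

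The total time is thus at most

$$(2L+1)\tau+16J\le\Big(\frac1{20}+\frac{16}{20}+\frac{16}{120}\Big)T<T .$$

The step lengths depend only on the sampled pool, so this bound also shows that all the required rounds are available.

*(b)* Take ξ = θ/24, ρ = 1+θ/8 and $\kappa=\lceil\log_\rho(9/\theta)\rceil$. Then

$$D:=\frac{\rho}{1-\rho^{-\kappa}}\le(1+\theta/8)^2\le1+\theta/3 .$$

Let S be the least positive integer with $\kappa+1+\log_\rho(2^LS)\le\theta S/8$. Then $S=O_\theta(L)$ and $Q=O_\theta(L^{2\kappa+2})$. Since 1/(1+θ) ≤ 1−θ/2, we have J ≤ (1−11θ/24)T.

Put $w_a=\rho^{-a}W'$ and $h_a=w_a(1-\rho^{-1})/(1-\rho^{-\kappa})$. These satisfy

$$h_a+\dots+h_{a+\kappa-1}=w_a,\qquad h_{a-1}=D(w_a-w_{a+1}).$$

Let a₀ ≥ 0 be least with $w_{a_0}\le\tau\lambda(M2^{-k})$. Because $W'\le J\lambda(M)\le S\tau2^L\lambda(M2^{-k})$, we have $a_0\le1+\log_\rho(2^LS)$.

We construct consecutive blocks of rounds, numbered from a₀+κ−1 down to 0. Block a will consist of $d_a$ rounds in which x⋆ has level at most $j_a$, where $d_a\tau\lambda(M2^{-j_a})\ge h_a$. For the first κ blocks, take $d_a=1$ and $j_a=k$.

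Suppose block a has ended, where 1 ≤ a ≤ a₀. The last κ blocks place x⋆ in a league whose members all have work at least $w_a$. By Lemma 7, x⋆ now holds level $i(w_a)$. Take

$$j_{a-1}=i(w_a),\qquad d_{a-1}=\big\lceil h_{a-1}/(\tau s(w_a))\big\rceil.$$

This block lasts at most $\tau+D\int_{w_{a+1}}^{w_a}dw/s(w)$.

After block 0, the work of x⋆ is at least w₀ = W′. The total time is at most

$$(\kappa+a_0)\tau+DJ\le\theta T/8+(1+\theta/3)(1-11\theta/24)T\le T .$$

In particular every $d_a\le S$, so the leagues we used exist.

*(c)* Take ξ = θ/4 and S = ⌈4(L+2)/θ⌉. Here Q = O(L²). Suppose that x⋆ ends with work less than W′.

By Lemma 7, in any round after the first that x⋆ begins with work w, it gains at least τs(w). If i is constant on the work interval covered in that round, the interval contributes at least τ to J. The function i changes in at most L rounds. Hence

$$T\le(L+1)\tau+J<\theta T/4+(1-\theta/2)T+\theta T/4=T,$$

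a contradiction. □

### A.2 The frontier

**Proof of Theorem 3.** *(a)* Write $V=V_b(T_0)$, which we may assume finite. Choose a schedule of value at most 3V/2. The function $n_b(w(t))$ is bounded and nonincreasing. On a fine enough time grid, its upper Riemann sum against p(t)dt is therefore at most 2V.

Run N = ⌈log(2/δ)/u⌉ trials on this schedule. At each grid time, stop those whose loss exceeds y+γ(w(t)). A trial with terminal loss at most y is never stopped, and it reaches the target. Such a trial exists with probability at least 1−δ/2.

A trial that passes a check has terminal loss at most y+bγ(w(t)). The cost c of one trial thus has mean at most 2uV. Also c ≤ 2V, since $n_b\ge1$. Consequently $\mathbb Ee^{c/(2V)}\le e^{(e-1)u}$. The costs are independent, so their sum exceeds 11V log(2/δ) with probability at most

$$\exp\big((e-1)(\log(2/\delta)+1)-5.5\log(2/\delta)\big)\le\delta/2 .$$

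The policy halts if it exhausts this budget.

*(b)* Keep the terminal losses $Z=\ell^\infty(x)$. Call x *hidden* at work w if w < W and Z ≤ ℓ⋆+4γ(w). Give it loss min{1, ℓ⋆+2γ(w)} while it is hidden, and loss Z otherwise. This problem has envelope 2γ.

For w < W we have γ(w) > ε, so hidden losses exceed y. Let g be the probability of being hidden at every w < W. Then g ≥ F(y+2ε). Call x a *finalist* if it is hidden at every w < W and is trained to W. Success requires a finalist with Z ≤ y.

Fix one position x in the sampling order. Condition on the policy's randomness and on all other configurations. Let p°(t) and w°(t) be the allocation and work of x in the run where it stays hidden, cut off when it reaches W. They do not depend on its own Z.

In the actual run, x receives p°(t) whenever it is hidden at w°(t). For w°(t) < W, this has probability

$$F(\ell^\star+4\gamma(w^\circ(t)))\ge F(y+2\gamma(w^\circ(t))).$$

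If w° reaches W by time T₀, then p° is a schedule. In that case the conditional expected cost of x is at least uV₂(T₀), and x is a finalist with probability g. Otherwise x cannot be a finalist. Summing over x, the number N of finalists satisfies

$$\mathbb EN\le\frac{gB}{uV_2(T_0)}. \tag{5}$$

Given the observations made before it reaches W, a finalist has Z ≤ y with probability u/g. Therefore 1−δ ≤ B/V₂(T₀).

For the second bound we may assume g > u. Form a reference problem by replacing each Z ≤ y with an independent draw from F, conditioned on exceeding y and on being hidden at every w < W. The probabilities of being hidden are unchanged, so (5) also holds for the reference expectation $\mathbb E_0$.

The two problems generate observations identically, except when a finalist reveals Z. Each revealed value above y has likelihood ratio 1−u/g. By Jensen's inequality,

$$\delta\ge\mathbb E_0(1-u/g)^N\ge(1-u/g)^{gB/(uV_2(T_0))}.$$

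The inequality −log(1−z) ≤ z/(1−z) now gives B ≥ (1−u/g)V₂(T₀)log(1/δ). Finally, use g ≥ F(y+2ε). □

### A.3 The price of adaptation

**Proof of Theorem 4.** The family hides which class contains the good trials, when they first stand out, and how much work confirms them. We show that a policy must pay separately for each combination.

*Parameters.* Put $A=2^m\ge64$, Π = A¹⁰, Λ = A³ and φ = A⁻⁸. Let σ = (Λ−1)/(Π−1) ≤ Λ/Π, and set

$$\lambda(p)=1+\sigma(\min\{p,\Pi\}-1)\qquad(p\ge1).$$

This is a concave scaling function with maximum Λ. Since λ(p) ≤ 1+σp, a trial that has cost c by time t has work

$$w\le t+\sigma c. \tag{6}$$

Let K = max{1, ⌊1/(8θ)⌋}, so that 1/(16θ) ≤ K ≤ A. For 1 ≤ i ≤ m, 0 ≤ k ≤ K and m < j ≤ 2m, define

$$t_k=\frac k{2K},\qquad v_j=\Lambda2^{-j},\qquad W_k=t_k+\Lambda(1-t_k),\qquad z_{i,k}=\frac{1+3^{-(km+i)}}4 .$$

Note that $A\le v_j<\Lambda/2<W_k$.

A configuration consists of three independent variables:

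- a class I ∈ {1,…,m}, with probabilities $\pi_i$ proportional to $2^{-i}$;
- a group G ∈ {0,…,K}, in which each nonzero value has probability φ;
- a uniform variable U ∈ [0,1].

*The problems.* In the *reference problem*, a configuration starts with loss $z_{I,0}$. If G ≥ 1, its loss drops to $z_{I,G}$ at work $t_G$. If b = 2, every loss also rises by 1/4 at work $W_K$.

The family has m²K members (i,k,j), where k ≥ 1. Member (i,k,j) differs from the reference problem as follows.

- Groups G > k do not drop.
- If b = 2, the rise occurs at $W_k$.
- Configurations with I = i, G = k and $U\le2^{-j}$ are *good*. They drop further to 1/4 at work $v_j$ and to 0 at work $W_k$, and they never rise.

*Each member is cheap.* Before $W_k$, a configuration that is not good is within 1/4 of its terminal loss. From $W_k$ on, its loss is constant. The curve of a good configuration is therefore an envelope γ, with $W=W_k$ and γ(W) = 0. Also $u=\pi_i\varphi2^{-j}\ge A^{-11}$.

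Consider a configuration that is not good, and let z be the last of the values $z_{i',k'}$ that it takes. For w < W, its terminal loss is at most bγ(w) exactly when z ≤ γ(w). This is immediate for b = 1. For b = 2, the condition reads z−1/4 ≤ 2(γ(w)−1/4), and distinct positive excesses over 1/4 differ by a factor of at least 3.

Using $\sum_{i'\ge i}\pi_{i'}\le2\pi_i$ and $K\varphi\le\pi_i$, we obtain

$$n_b(w)\le\begin{cases}3\cdot2^j/\varphi\le3\Pi,&w<t_k,\\ 2^{j+1},&t_k\le w<v_j,\\ 1,&v_j\le w<W_k.\end{cases}$$

Use one worker until time $t_k$, and Π workers from then until time 1. This schedule reaches $W_k$ and spends time at most $2^{-j}$ in the middle range. Hence $V_b(1)\le3\Pi/2+2\Pi+\Pi\le V_0$.

*Coupling.* Take a policy that succeeds with probability at least 1/2 on every member. We may assume B ≤ m²KΠ, since otherwise the claimed bound holds. Fix (i,k,j). Run the policy on this member and on the reference problem, with the same randomness and the same configurations.

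Let $t^*=t_k+1/(4K)$ if k < K, and let $t^*=1+\theta$ if k = K. Success requires a good trial to reach $W_k$ by time 1+θ. That trial must reach $v_j$ by time $t^*$. This is clear for k = K. For k < K we have 1/(4K) ≥ 2θ, so its work at time $t^*$ is at least

$$W_k-\Lambda(1+\theta-t^*)\ge\Lambda\theta\ge v_j.$$

Define two events in the reference run:

- E₁: by time $t^*$, a trial with G > k reaches work $t_G$.
- E₂: by time $t^*$, a trial with I = i, G = k and $U\le2^{-j}$ reaches work $v_j$.

If neither occurs, the runs agree through time $t^*$. Indeed, the only other difference between the problems is the location of the rise when k < K. In that case $t^*<1/2$, so no trial can have reached $W_K$. It follows that

$$\Pr(E_1)+\Pr(E_2)\ge1/2. \tag{7}$$

*Looking ahead is expensive.* The event E₁ is empty if k = K. Let k < K, and fix everything except the group of one trial. Suppose the trial triggers E₁ for some value G > k. Then with G = 0 it would also reach work $t_{k+1}$ by time $t^*$, because the two curves agree before $t_G$. Hence Pr(E₁) is at most Kφ/(1−Kφ) ≤ 2Kφ times the expected number of trials with work at least $t_{k+1}$ at time $t^*$.

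By (6), each such trial costs at least 1/(4Kσ). Therefore

$$\Pr(E_1)\le8K^2\varphi\sigma B\le8m^2K^3\varphi\Lambda\le8m^2/A^2\le1/4 .$$

*Summing over the family.* Let $N_{ikj}$ count the trials of class i and group k that reach $v_j$ in the reference run. That run does not depend on the variables U. By (7) and a union bound,

$$1/4\le\Pr(E_2)\le2^{-j}\,\mathbb EN_{ikj}.$$

A trial with final work w and cost c has only one class and one group. Its contribution to $\sum_{i,k,j}2^{-j}N_{ikj}$ is thus at most

$$\sum_{j:\,v_j\le w}v_j/\Lambda\le2w/\Lambda,$$

and it is zero if w < A. If w ≥ A, then w ≥ 2(1+θ), and (6) gives w ≤ 2σc. Every trial therefore contributes at most 4c/Π.

Summing gives m²K/4 ≤ 4B/Π. Thus

$$B\ge\frac{m^2K\Pi}{16}\ge\frac{m^2V_0}{1280\,\theta}. \qquad\square$$

### A.4 Rates

**Proof of Corollary 5.** Take y = 2ε < 1, so that $W=\varepsilon^{-\alpha}$. Put $\bar n(w)=(W/\max\{w,1\})^{\beta/\alpha}$. Then $n_2\le2^\beta\bar n$ on [0,W). For c > 0, the function $w\bar n(w)^c$ is monotone on [1,W], so

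$$\int_0^W\bar n^c\,dw\le(1+\log W)\max\{\varepsilon^{-\alpha},\varepsilon^{-c\beta}\}.$$

Let $\mu=(T^{-1}\int_0^W\bar n^\zeta dw)^{1/\zeta}$, and use $\lceil\mu/\bar n(w)\rceil$ workers at work w. This schedule takes time at most T. Separating the times when it uses one worker from the rest bounds its value by $2^\beta(\int_0^W\bar n\,dw+2\mu T)$. Since T ≥ 1,

$$V_2(T)=\tilde O\big(\varepsilon^{-\beta}+\varepsilon^{-\alpha}+T^{1-1/\zeta}\varepsilon^{-\alpha/\zeta}\big).$$

Conversely, the first unit of work gives $V_2(T)\ge1/F(y)=(2\varepsilon)^{-\beta}$. By Jensen's inequality, every schedule also has $\int p\,dt\ge\max\{W,\,T(W/T)^{1/\zeta}\}$. The displayed estimate is therefore tight up to logarithmic factors. Replacing T by T/20, or γ by γ/2, changes only the constants.

Apply Theorem 2(a) for the upper bound. Its condition on F(y) follows from its budget condition, because V₂ ≥ 1/F(y) and $2^L\ge B$. Apply Theorem 3(b) to γ/2 for the lower bound. Solving for ε, and using $B^\zeta T^{1-\zeta}\le B$, gives the stated rate. □
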